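\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\LL{\mathbb L}
\def\eps{\varepsilon}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\cG{\mathcal G}
\def\cS{\mathcal S}
\def\cY{\mathcal Y}
\def\be{\mathbf e}
\def\bX{\mathbf X}
\def\bB{\mathbf B}
\def\bLa{\boldsymbol\Lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Averaged observations and turnpike echoes for parameter-dependent bilinear systems}
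\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long-time regulation of the bilinear equation $i\psi_t=(\omega\Lambda+u(t)B)\psi$ with a random parameter $\omega$, averaged observations and a terminal cost. We assume that $\omega$ has an integrable characteristic function, that the eigenvalues of $\Lambda$ are simple and uniformly separated, and that the control and observation matrices have zero diagonal and summable rows, with a summable bound on the diagonals of $B$. For bounded data and a control weight above a threshold independent of the horizon $T$, we prove that the optimal control is unique and is asymptotically a sum of pulses at times $rT$, where $r$ ranges over a countable set determined by the spectrum. In this regime, the classical turnpike with one initial and one final transient holds for all data if and only if $B$ couples only consecutive eigenvalues. For a particle in a box, with centered Gaussian $\omega$ and generic data, the optimal control fails to approach the turnpike at an interior fraction $r$ of the horizon exactly when $r$ is a rational number with odd denominator. In finite dimension, if $\omega$ is bounded below by a positive constant and $B$ couples two nonconsecutive eigenvalues, the exponential turnpike fails for generic data whatever the control weight.
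\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
Let $\mathcal H$ be a complex Hilbert space with an orthonormal basis $(e_k)$, indexed by $\{1,\dots,n\}$ or by $\N$, and let $\Lambda e_k=\lambda_ke_k$ with $\lambda_k\in\R$. Given $T,\kappa>0$ and a real random variable $\omega$, we study the problem
\begin{equation}\label{eq:cost}
\min_{u\in L^2(0,T;\R)}\left\{J^T(u)=\frac12\int_0^T\big(\kappa u(t)^2+y(t)^2\big)dt+\E\langle\Phi\psi(T),\psi(T)\rangle\right\},\qquad y(t)=\E\langle C\psi(t),\psi(t)\rangle,
\end{equation}
where $\psi=\psi(t,\omega)$ is the mild solution of
\begin{equation}\label{eq:state}
i\psi_t=\omega\Lambda\psi+u(t)B\psi,\qquad \psi(0)=\psi_0 .
\end{equation}
The operators $B$, $C$ and $\Phi$ are Hermitian, and the control does not depend on $\omega$. Both observations are linear in the density matrix $\rho=\psi\psi^*$. Written for $\rho$, \eqref{eq:cost} is therefore the functional with averaged observations of Hern\'andez, Lazar and Zamorano \cite{HLZ}, with target zero. The difference is that the control now multiplies the state.

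Inner products are linear in the first argument, and $F_{kl}=\langle Fe_l,e_k\rangle$. We use the norms
\[
\|\psi\|_*=\sum_k|\psi_k|,\qquad \|F\|_*=\max\Big\{\sup_k\sum_l|F_{kl}|,\ \sup_l\sum_k|F_{kl}|\Big\}.
\]
The second one dominates the operator norm. We fix an arbitrary $M>0$ and let $\cD$ be the set of \emph{data} $(\psi_0,\Phi)$ with $\Phi=\Phi^*$, $\|\psi_0\|_*<M$ and $\|\Phi\|_*<M$. The following two hypotheses are in force throughout.

\begin{assumption}\label{A1}
The function $h(\eta)=\E[e^{-i\omega\eta}]$ belongs to $L^1(\R)$.
\end{assumption}

\begin{assumption}\label{A2}
There is $\gamma>0$ such that $\lambda_{k+1}-\lambda_k\ge\gamma$ for all $k$. The matrices $B\neq0$ and $C$ have zero diagonal, $\|C\|_*<\infty$, and $\sum_{j\ge1}\sup_k|B_{k,k+j}|<\infty$.
\end{assumption}

No realization of \eqref{eq:state} can be stabilized, since $|\psi(t,\omega)|$ is conserved. The uncontrolled output decays only because different realizations fall out of phase, and $h$ measures the speed of this decay.

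The stationary problem consists in minimizing $\frac12\big(\kappa u^2+(\E\tr C\rho)^2\big)$ subject to $[\omega\Lambda+uB,\rho(\omega)]=0$. Its optimal control and output are $u^s=0$ and $y^s=0$, attained at any diagonal $\rho$. This pair is the turnpike. Our first result identifies the global minimizer of the nonconvex problem \eqref{eq:cost} and gives an integral turnpike property.

\begin{theorem}\label{Th:integral}
There are $\kappa_0,K>0$, depending only on $h,\Lambda,B,C$ and $M$, such that for all $\kappa\ge\kappa_0$, $T>0$ and $(\psi_0,\Phi)\in\cD$ the functional $J^T$ has a unique minimizer $u^T$. Moreover,
\begin{equation}\label{eq:growth}
J^T(u)-J^T(u^T)\ge\frac\kappa4\|u-u^T\|_{L^2(0,T)}^2\quad\text{for every }u\in L^2(0,T;\R),
\end{equation}
and $u^T$ and its output $y^T$ satisfy $\int_0^T(|u^T|+|y^T|)\,dt\le K$.
\end{theorem}

So the optimal pair spends only a bounded amount of time outside any given neighborhood of the turnpike. In the classical theory this time is spent near $t=0$ and $t=T$. To say where it is spent here, let $R$ be the subring of $\R$ generated by the quotients
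\[
\frac{\lambda_a-\lambda_b}{\lambda_k-\lambda_l},\qquad a,b\text{ arbitrary},\quad B_{kl}\ne0\text{ or }C_{kl}\neq0,
\]
and let $\cE=R\cap[0,1]$. This set is countable and contains $0$ and $1$. Put $\R_0=[0,\infty)$, $\R_1=(-\infty,0]$, and $\R_r=\R$ for $0<r<1$. Functions on $\R_r$ are extended by zero.

\begin{theorem}\label{Th:echo}
Let $\kappa\ge\kappa_0$ and $(\psi_0,\Phi)\in\cD$. There are continuous functions $U_r,Y_r$ on $\R_r$, $r\in\cE$, with $\sum_r(\|U_r\|_{L^1}+\|Y_r\|_{L^1})<\infty$, such that
\begin{equation}\label{eq:expansion}
\lim_{T\to\infty}\int_0^T\Big(\Big|u^T(t)-\sum_{r\in\cE}U_r(t-rT)\Big|+\Big|y^T(t)-\sum_{r\in\cE}Y_r(t-rT)\Big|\Big)dt=0.
\end{equation}
If we set $U_r=Y_r=0$ for $r\notin\cE$, then for every $r\in[0,1]$ we have $u^T(rT+\cdot)\to U_r$ and $y^T(rT+\cdot)\to Y_r$ locally uniformly on $\R_r$.
\end{theorem}

The profiles at $r=0$ and $r=1$ are the usual transients. We call a nonzero profile $U_r$ with $0<r<1$ an \emph{echo}. We say that the \emph{three-arc turnpike property} holds if there is a function $e$, with $e(t)\to0$ as $t\to\infty$, such that
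\begin{equation}\label{eq:threearc}
|u^T(t)|+|y^T(t)|\le e(t)+e(T-t)\qquad\text{for all }T>0\text{ and }t\in[0,T].
\end{equation}
The \emph{exponential turnpike property} is the case $e(t)=Ke^{-\delta t}$ with $K,\delta>0$. The next theorem decides when echoes occur and locates them. The \emph{graph of $B$} has an edge between $k$ and $l$ whenever $B_{kl}\ne0$.

\begin{theorem}\label{Th:dichotomy}
Let $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(a)] If $B$ is tridiagonal, the three-arc turnpike property holds for all data in $\cD$. If also $C$ is tridiagonal, the $\lambda_k$ are equally spaced and $h$ decays exponentially, then the exponential turnpike property holds, after increasing $\kappa_0$ if necessary.
\item[(b)] If $B_{ac}\neq0$ and $a<b<c$, then for an open and dense set of data in $\cD$,
\[
\lim_{T\to\infty}u^T(\theta T)\ne0,\qquad\text{where }\theta=\frac{\lambda_c-\lambda_b}{\lambda_c-\lambda_a}\in(0,1).
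\]
In particular, the three-arc turnpike property fails for these data.
\item[(c)] Suppose that $B$ is not tridiagonal, that its entries are nonnegative, and that its graph is connected and bipartite. Suppose also that $C_{kl}=0$ whenever $B_{kl}=0$, and that $h>0$. Then $\cE$ is dense in $[0,1]$, and for a dense $G_\delta$ set of data in $\cD$,
\[
\Big\{r\in(0,1):\ \lim_{T\to\infty}u^T(rT)\neq0\Big\}=R\cap(0,1).
\]
\end{enumerate}
\end{theorem}

The hypotheses of (c) hold for a particle in a box under a uniform electric field.

\begin{corollary}\label{cor:box}
Consider $i\psi_t=-\omega\psi_{xx}+u(t)(\frac\pi2-x)\psi$ on $(0,\pi)$ with Dirichlet conditions, and let $C$ be multiplication by $\frac\pi2-x$. Let $\omega$ have a centered Gaussian, Laplace or Cauchy law, and let $\kappa\ge\kappa_0$. For a dense $G_\delta$ set of data in $\cD$ and every $r\in(0,1)$, the limit of $u^T(rT)$ exists, and it is nonzero if and only if $r$ is a rational number with odd denominator.
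\end{corollary}

Our last result needs no lower bound on $\kappa$. Let $F^{[\nu]}$ be the matrix obtained from $F$ by keeping only the entries $F_{kl}$ with $\lambda_k-\lambda_l=\nu$, and let $\rho_0=\psi_0\psi_0^*$.

\begin{theorem}\label{Th:anykappa}
Suppose that $\dim\mathcal H<\infty$, that $\omega$ is almost surely bounded below by a positive constant, and that
\begin{equation}\label{eq:nondeg}
\tr\big(\Phi^{[-q]}\,[B,\rho_0^{[-p]}]\big)\ne0\qquad\text{for some }p,q>0.
\end{equation}
Then, for every $\kappa>0$, no sequence of critical points of $J^T$ with $T\to\infty$ satisfies \eqref{eq:threearc} with $e(t)=Ke^{-\delta t}$ for fixed $K,\delta>0$. If $B$ is not tridiagonal, \eqref{eq:nondeg} holds for an open and dense set of data.
\end{theorem}

We make some comments on the meaning of these results and on the difficulties in proving them.
\begin{itemize}
\item Averaging hides the initial datum but does not erase it. The entry $\rho_{ab}$ acquires the phase $\omega(\lambda_a-\lambda_b)t$ and disappears from the output. A pulse at time $\theta T$ transfers part of it to $\rho_{cb}$, which rotates in the opposite direction, and the total phase returns to zero at time $T$. The terminal cost sees this signal, so the optimal control uses the pulse. Each pulse then makes further ones profitable.

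\item The article \cite{HLZ} closes by asking, for linear systems, whether the integral and exponential turnpike properties persist under hypotheses that only make the \emph{average} of the state decay. For \eqref{eq:state} the two properties behave differently. The first holds. The second can fail even when the free averaged output decays like a Gaussian.

\item The echoes cannot be neglected. By \eqref{eq:growth} and Theorem \ref{Th:echo}, every control supported within a distance $o(T)$ of the endpoints exceeds the optimal cost by at least $\frac\kappa4\sum_{0<r<1}\|U_r\|_{L^2}^2-o(1)$. Hence, when an echo is present, joining an initial and a final transient to the steady control does not give the optimal cost up to $o(1)$.

\item The main difficulty is global optimality. The cost bounds a control in $L^2$, while the perturbation series of \eqref{eq:state} is governed by its $L^1$ norm, which can be larger by a factor $\sqrt T$. Proposition \ref{prop:second} closes this gap by a second-order estimate in $L^2$ that is uniform in $T$ and in the dimension.
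\end{itemize}

\subsection{Existing literature}
Averaged control was introduced by Zuazua \cite{Z}. The Schr\"odinger equation with a random coefficient in front of the Laplacian was studied, with additive controls, in \cite{LZ,BE}. Turnpike theorems for parameter-dependent linear systems were proved in \cite{HLeZ} and, with averaged observations, in \cite{HLZ}, which is our starting point. Both works use coercivity hypotheses that play the role of stabilizability and detectability.

For the exponential turnpike property we refer to \cite{PZ} in the linear case, to \cite{TZ} in the nonlinear case, and to the survey \cite{TZs}. Recent results include exponential estimates for nonlinear mean-field problems \cite{BCST} and polynomial estimates for infinite systems of linear oscillators \cite{ZT}. All of these estimates place the transients at the ends of the interval. The measure turnpike property \cite{TZh} bounds the time spent away from the turnpike without locating it. We know of no earlier turnpike theorem in which the excursions are located and are found to occur at a dense set of fractions of the horizon.

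Ensembles such as \eqref{eq:state} are standard models in magnetic resonance. Their controllability is studied in \cite{LK,BCR}, and their optimal control on a fixed horizon in \cite{WL}. Echoes produced by prescribed pulses are classical in spin systems \cite{Hahn} and plasmas \cite{GOM}. Fractional echoes have been observed in molecular gases \cite{Kar}, and cascades of echoes are central to nonlinear Landau damping \cite{MV}. The expansion of Section \ref{sec:2} is the expansion in coherence pathways used in that physics literature. What is new here is that an optimal control selects the pulses and their times.

Lemma \ref{lem:plancherel} is a trace inequality of Zakharov--Shabat type \cite{ZS}. The use of exterior powers to obtain functions analytic in a half-plane goes back to Beals and Coifman \cite{BC}, and Denisov \cite{Den} obtained estimates of this kind, on average over a coupling constant, for evolutions with square-integrable coefficients. We do not claim that lemma as new, and we prove it in the form we need. We have not seen Lemma \ref{lem:remainder} or Proposition \ref{prop:second} elsewhere.

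\subsection{Organization of the paper}
Section \ref{sec:2} solves the first-order optimality condition and introduces its limit. Theorem \ref{Th:integral} is proved in Section \ref{sec:3}, Theorem \ref{Th:echo} in Section \ref{sec:4}, and Theorems \ref{Th:dichotomy} and \ref{Th:anykappa} in Section \ref{sec:5}. Section \ref{sec:6} contains examples and the proof of Corollary \ref{cor:box}. Section \ref{sec:7} discusses the hypotheses and some open problems.

\section{Preliminary results}\label{sec:2}

From now on, $K$ denotes constants that depend only on $h,\Lambda,B,C$ and $M$, unless stated otherwise. By Assumption \ref{A1}, $\omega$ has a bounded continuous density $g$.

\subsection{Time-dependent optimal control}
The density matrix solves $\rho_t=-i[\omega\Lambda+uB,\rho]$. It will be useful to allow the initial value $\rho_{ab}(0)=\psi_a\chi_b$ with independent vectors $\psi,\chi$, and to allow non-Hermitian $\Phi$. Let $\cD_\C$ be the set of triples $(\psi,\chi,\Phi)$ whose three norms $\|\cdot\|_*$ are less than $M$. The set $\cD$ corresponds to $\psi=\psi_0$, $\chi=\overline{\psi_0}$ and $\Phi=\Phi^*$.

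A \emph{path} of length $N\geq0$ is a sequence $\alpha=((a_j,b_j))_{j=0}^N$ of pairs of indices in which each step changes exactly one index, along an edge of the graph of $B$. Put $m_j=-iB_{a_ja_{j-1}}$ if step $j$ changes the first index, and $m_j=iB_{b_{j-1}b_j}$ if it changes the second. With $\nu_j=\lambda_{a_j}-\lambda_{b_j}$, $t_0=0$ and $t_{N+1}=s$, define
\[
w_F(\alpha)=F_{b_Na_N}\,m_N\cdots m_1\,\psi_{a_0}\chi_{b_0},\qquad
\eta_\alpha=\sum_{j=0}^N\nu_j(t_{j+1}-t_j)=\nu_Ns+\sum_{j=1}^N(\nu_{j-1}-\nu_j)t_j .
\]
The sum of $|w_F(\alpha)|$ over the paths of length $N$ is at most $\|F\|_*M^2(2\|B\|_*)^N$. Iterating Duhamel's formula and taking expectations gives
\begin{equation}\label{eq:series}
f_F(s;u):=\E\tr\big(F\rho(s)\big)=\sum_\alpha w_F(\alpha)\int_{0\le t_1\le\dots\le t_N\le s}h(\eta_\alpha)\prod_{j=1}^Nu(t_j)\,dt_j .
\end{equation}
The derivative of $f_F(s;\cdot)$ at $u$ in the direction $v$ is $\int_0^Tf_F'(t,s;u)v(t)\,dt$. The kernel $f'_F(t,s;u)$ is obtained from \eqref{eq:series} by setting $t_j=t$, omitting the factor $u(t_j)dt_j$, and summing over $j=1,\dots,N$. It vanishes for $t>s$. Define
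\begin{equation}\label{eq:maps}
\cY^T(u)=f_C(\cdot\,;u),\qquad \cG^T(u)=f_\Phi'(\cdot\,,T;u)+\int_0^T\cY^T(u)(s)\,f'_C(\cdot\,,s;u)\,ds .
\end{equation}
For data in $\cD$, the critical points of $J^T$ are the real solutions of
\begin{equation}\label{eq:EL}
\kappa u=-\cG^T(u).
\end{equation}

\begin{lemma}\label{lem:fixed}
There is $K$ such that, for all $T>0$ and all data in $\cD_\C$, the maps $\cY^T$ and $\cG^T$ are bounded by $K$ and $K$-Lipschitz from the closed unit ball of $L^1(0,T;\C)$ into $L^1\cap L^\infty$. For $\kappa\ge2K$, equation \eqref{eq:EL} has a unique solution $u^T$ in this ball. The functions $u^T$ and $y^T=\cY^T(u^T)$ have a modulus of continuity on $[0,T]$ that does not depend on $T$.
\end{lemma}

\begin{proof}
Call $s$ the \emph{free variable} in $f_C(s;u)$, and $t$ the free variable in $f'_F(t,s;u)$. Since $B$ and $C$ have zero diagonal, the coefficient of the free variable in $\eta_\alpha$ has modulus at least $\gamma$ in every nonzero term. The integral of $|h(\eta_\alpha)|$ in that variable is therefore at most $\|h\|_1/\gamma$, and we also have $|h|\le1$. The remaining variables are ordered. With $H=\max\{1,\|h\|_1/\gamma\}$, the contributions of a path to $f_C(\cdot\,;u)$ and to $f'_F(\cdot\,,s;u)$ are thus bounded, in both $L^1$ and $L^\infty$, by
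\begin{equation}\label{eq:majorant}
H|w_C(\alpha)|\frac{\|u\|_1^N}{N!}\qquad\text{and}\qquad H|w_F(\alpha)|\frac{N\|u\|_1^{N-1}}{(N-1)!},
\end{equation}
respectively. Hence $\cY^T$ and $\cG^T$ are holomorphic, and bounded on the ball of radius $2$ uniformly in $T$. Cauchy's estimate gives the Lipschitz bound. For $\kappa\ge2K$ the map $-\kappa^{-1}\cG^T$ sends the unit ball into itself and has Lipschitz constant at most $1/2$.

The series converge uniformly, so it suffices to prove equicontinuity for each term. The function $h$ is uniformly continuous. Moving the free variable by $\eps$ changes the domain of integration only where a neighboring variable lies in an interval of length $\eps$. Since $u^T$ and $y^T$ are bounded by $K$, that part of the domain contributes $O(\eps)$.
\end{proof}

For data in $\cD$ the map $\cG^T$ preserves real functions, so $u^T$ is a critical point of $J^T$.

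\subsection{The limit problem}
The limit of \eqref{eq:EL} is the same equation on a larger time axis. Let
\[
\LL=\{(r,\sigma):\ r\in\cE,\ \sigma\in\R_r\}\subset\R^2,
\]
with the lexicographic order, and with Lebesgue measure on each \emph{fiber} $\{r\}\times\R_r$. The point $(r,\sigma)$ stands for the time $rT+\sigma$. An element of $L^1(\LL)$ is a family $U=(U_r)_{r\in\cE}$ with $\sum_r\|U_r\|_1<\infty$.

In \eqref{eq:series} and \eqref{eq:maps}, let all times range over $\LL$, replace $0$ by $(0,0)$ and $T$ by $\mathbf 1=(1,0)$, and compute $\eta_\alpha$ in $\R^2$. Set $h(0,\sigma)=h(\sigma)$, and $h(r,\sigma)=0$ for $r\ne0$. This defines maps $\cY^\infty$ and $\cG^\infty$.

When all other variables are fixed, $h(\eta_\alpha)$ is nonzero on at most one fiber of the free variable. The bounds \eqref{eq:majorant} therefore remain valid. For $\kappa\ge2K$ the equation
\begin{equation}\label{eq:ELinf}
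\kappa U=-\cG^\infty(U)
\end{equation}
has a unique solution in the closed unit ball of $L^1(\LL)$, and we put $Y=\cY^\infty(U)$. The series define $U$ and $Y$ at every point, and by dominated convergence these functions are continuous on each fiber.

\begin{lemma}\label{lem:generic}
Let $r\in\cE\cap(0,1)$. If $U_r(0)\neq0$ for one choice of data in $\cD_\C$, then $U_r(0)\ne0$ on an open and dense subset of $\cD$.
\end{lemma}

\begin{proof}
The Picard iterates for \eqref{eq:ELinf} are holomorphic in the data and converge uniformly. Thus $U$, and hence $U_r(0)=-\kappa^{-1}\cG^\infty(U)(r,0)$, is holomorphic on the connected set $\cD_\C$. The space of triples $(\psi,\chi,\Phi)$ is the complexification of the real space $\{\chi=\bar\psi,\ \Phi=\Phi^*\}$. A holomorphic function that vanishes on a nonempty open subset of $\cD$ has all its derivatives equal to zero there, so it vanishes identically.
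\end{proof}

\section{Integral turnpike property}\label{sec:3}

We now show that the critical point $u^T$ is the global minimizer. The key estimate is the following one, in which $v$ is not assumed to be small in any norm.

\begin{proposition}\label{prop:second}
Let $\|\psi_0\|_*<M$ and $F=F^*$. For all $s>0$ and all real $u,v\in L^2(0,s)$ with $\|u\|_1\le1$,
\[
\Big|f_F(s;u+v)-f_F(s;u)-\int_0^sf_F'(t,s;u)v(t)\,dt\Big|\le K\|F\|_*\|v\|_2^2 .
\]
\end{proposition}

It suffices to prove this in finite dimension, with $K$ depending only on $M$, $\gamma$, $\|h\|_1$ and $\sum_j\sup_k|B_{k,k+j}|$. Indeed, we can truncate $\psi_0$, $B$ and $F$ and pass to the limit in \eqref{eq:series} by dominated convergence. So let $\dim\mathcal H<\infty$ until the proposition is proved.

Write $F_\omega(t)=e^{i\omega\Lambda t}Fe^{-i\omega\Lambda t}$. For an interval $I=[t_-,t_+]$, let $S_I=S_I(\omega)$ be the value at $t_+$ of the solution of $S'=-iv(t)B_\omega(t)S$ with $S(t_-)=\Id$. This matrix is unitary. Put
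\[
D_I=S_I-\Id,\qquad L_I=-i\int_Iv(t)B_\omega(t)\,dt .
\]

We need two identities in the exterior algebra. Let $\be_0=1$, $\be_l=e_1\wedge\dots\wedge e_l$, and $\be_{l,k}=\be_{l-1}\wedge e_k$ for $k>l$. A unitary matrix $S=\Id+D$ acts unitarily on each exterior power. Set $d_l=|S\be_l-\be_l|$, and note that $d_l$ does not change when $S$ is replaced by $S^*$. We have $S\be_l=(\be_{l-1}+\xi)\wedge(e_l+De_l)$ with $|\xi|=d_{l-1}$. Expanding this product gives
\begin{equation}\label{eq:minors}
\begin{aligned}
\big|\langle S\be_l,\be_l\rangle-\langle S\be_{l-1},\be_{l-1}\rangle-D_{ll}\big|&\le d_{l-1}|De_l|,\\
\big|\langle S\be_l,\be_{l,k}\rangle-D_{kl}\big|&\le d_{l-1}|De_l|\qquad(k>l).
\end{aligned}
\end{equation}
Since $\re\langle S\be_l,\be_l\rangle=1-d_l^2/2$ and $\re D_{ll}=-|De_l|^2/2$, the first line gives $(|De_l|-d_{l-1})^2\le d_l^2$. As $D$ is normal,
\begin{equation}\label{eq:column}
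|D^*e_l|=|De_l|\le d_{l-1}+d_l .
\end{equation}

\begin{lemma}\label{lem:plancherel}
For $S=S_I(\omega)$ and every $l$, we have $\int_\R\big(d_l^2+|D_Ie_l|^2\big)\,d\omega\le K\|v\|_{L^2(I)}^2$.
\end{lemma}

\begin{proof}
Let $\Lambda$ and $B$ act as derivations on the $l$-th exterior power. Call the second operator $\bB$, and let $\bLa$ be the first one minus $\lambda_1+\dots+\lambda_l$. Then $\bLa\ge0$, and its kernel is spanned by $\be_l$. Since $B$ has zero diagonal, $\bB\be_l$ is orthogonal to $\be_l$, and
\[
|\bLa^{-1/2}\bB\be_l|^2=\sum_{j\le l<k}\frac{|B_{kj}|^2}{\lambda_k-\lambda_j}\le\frac1\gamma\sum_{m\ge1}\sup_k|B_{k,k+m}|^2=:b^2 .
\]
Let $\bX=\bX(\omega)$ be the propagator of $\phi'=-i(\omega\bLa+v\bB)\phi$ from $t_-$ to $t_+$. It is entire in $\omega$, and it is a contraction in the closed lower half-plane. On the exterior power,
\begin{equation}\label{eq:SX}
S_I=e^{i\omega\bLa t_+}\,\bX\, e^{-i\omega\bLa t_-}.
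\end{equation}

Take $\omega=-i\mu$ with $\mu>0$ and $\phi(t_-)=\be_l$, and put $Q=1-\re\langle\phi(t_+),\be_l\rangle\geq0$. The energy identity gives
\[
2\mu\int_I|\bLa^{1/2}\phi|^2dt=1-|\phi(t_+)|^2\le1-(1-Q)^2\le2Q.
\]
Also $\frac d{dt}\langle\phi,\be_l\rangle=-iv\langle\phi,\bB\be_l\rangle$. Hence $Q\le b\|v\|_{L^2(I)}(Q/\mu)^{1/2}$, that is, $\mu Q\le b^2\|v\|_{L^2(I)}^2$.

The function $1-\re\langle\bX\be_l,\be_l\rangle$ is bounded and harmonic in the lower half-plane, and it equals $d_l^2/2$ on $\R$. By Poisson's formula,
\[
\int_\R\frac{\mu^2}{\omega^2+\mu^2}\,d_l^2\,d\omega=2\pi\mu Q\le2\pi b^2\|v\|_{L^2(I)}^2.
\]
Let $\mu\to\infty$ and use \eqref{eq:column}.
\end{proof}

For $\phi\in L^2(\R)$ we write $\phi(\omega)=\int\hat\phi(\eta)e^{-i\omega\eta}d\eta$, and we call the support of $\hat\phi$ the \emph{spectrum} of $\phi$.

\begin{lemma}\label{lem:remainder}
Every entry $\phi=(D_I-L_I)_{kl}$ satisfies $\|\hat\phi\|_\infty\le K\|v\|_2^2$. Consequently,
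\begin{equation}\label{eq:weak}
\big|\E\big[e^{-i\omega\eta}(D_I-L_I)_{kl}\big]\big|\le K\|v\|_2^2\qquad\text{for every }\eta\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Call a function of $\omega$ \emph{negligible} if its $L^1(\R)$ norm is at most $K\|v\|_2^2$. Its Fourier transform then obeys the same bound. By Lemma \ref{lem:plancherel}, the right-hand sides of \eqref{eq:minors} are negligible, both for $S_I$ and for $S_I^*$. So are the entries of $D_I+D_I^*=-D_I^*D_I$. Put $\beta=\lambda_l-\lambda_k$. The entry $(L_I)_{kl}$ has spectrum in $\beta I$, and it vanishes if $k=l$.

\emph{Step 1: the Fourier transform of $(D_I)_{kl}$ is bounded by $K\|v\|_2^2$ almost everywhere outside $\beta I$.} Suppose first that $k>l$, so that $\beta I=[\beta t_+,\beta t_-]$. By \eqref{eq:SX},
\[
\langle S_I\be_l,\be_{l,k}\rangle=e^{-i\omega\beta t_+}\langle\bX\be_l,\be_{l,k}\rangle,\qquad
\langle S_I^*\be_l,\be_{l,k}\rangle=e^{-i\omega\beta t_-}\overline{\langle\bX\be_{l,k},\be_l\rangle}.
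\]
The two entries of $\bX$ are bounded and holomorphic in the lower half-plane, and on $\R$ they are dominated by $d_l\in L^2$. By the Paley--Wiener theorem they have spectrum in $[0,\infty)$. The two displayed functions therefore have spectra in $[\beta t_+,\infty)$ and $(-\infty,\beta t_-]$, respectively. Up to negligible errors they equal $(D_I)_{kl}$ and $-(D_I)_{kl}$. This proves the claim for $k>l$.

The case $k<l$ follows because $(D_I)_{kl}+\overline{(D_I)_{lk}}$ is negligible. For $k=l$, the function $\langle S_I\be_l,\be_l\rangle-\langle S_I\be_{l-1},\be_{l-1}\rangle$ has spectrum in $[0,\infty)$, and its conjugate has spectrum in $(-\infty,0]$. Up to negligible errors these two functions equal $(D_I)_{ll}$ and $-(D_I)_{ll}$. Since $\beta I=\{0\}$ in this case, the diagonal entries need no further argument.

\emph{Step 2: the lemma holds if $\|v\|_{L^1(I)}\le1$.} Expand $S_I$ in its Dyson series. An entry of the term of order $N\ge2$ is a linear combination of integrals
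\[
\int_{t_-\le t_1\le\dots\le t_N\le t_+}e^{-i\omega(\beta_1t_1+\dots+\beta_Nt_N)}\prod_jv(t_j)\,dt_j,\qquad|\beta_j|\ge\gamma,
\]
and the moduli of the coefficients add up to at most $\|B\|_*^N$. Fix $t_3,\dots,t_N$. By the Cauchy--Schwarz inequality, the image of the measure $|v(t_1)v(t_2)|dt_1dt_2$ under $\beta_1t_1+\beta_2t_2$ has density at most $\|v\|_2^2/\gamma$. So each integral has Fourier transform bounded by $\gamma^{-1}\|v\|_2^2/(N-2)!$. Now sum over $N$.

\emph{Step 3: the general case.} Let $k\neq l$. Cover $I$ by finitely many subintervals $I_0$ with $\|v\|_{L^1(I_0)}\le1$. For each of them, write $I$ as the union of three consecutive intervals $I_-,I_0,I_+$. Since $S_I=S_{I_+}S_{I_0}S_{I_-}$,
\[
D_I=D_{I_+}+D_{I_0}+D_{I_-}+\big(D_{I_+}D_{I_0}+D_{I_0}D_{I_-}+D_{I_+}S_{I_0}D_{I_-}\big),\qquad L_I=L_{I_+}+L_{I_0}+L_{I_-}.
\]
The entries of the bracket are negligible by Lemma \ref{lem:plancherel}. In the interior of $\beta I_0$, Step 1 bounds the contributions of $I_\pm$ to $\hat\phi$, and Step 2 bounds that of $I_0$. Hence $|\hat\phi|\le K\|v\|_2^2$ almost everywhere on $\beta I_0$, with $K$ independent of the number of subintervals. Together with Step 1, this proves the first assertion.

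Finally, $\E[e^{-i\omega\eta}\phi(\omega)]=\int\hat\phi(\eta')h(\eta+\eta')\,d\eta'$ and $h\in L^1$, which gives \eqref{eq:weak}.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:second}}]
We expand in $u$ and keep $v$ in the propagators. The solution with control $u+v$ satisfies
\[
e^{i\omega\Lambda s}\psi(s)=\sum_{N\ge0}(-i)^N\int_{0\le t_1\le\dots\le t_N\le s}S_{[t_N,s]}B_\omega(t_N)\cdots B_\omega(t_1)S_{[0,t_1]}\psi_0\prod_ju(t_j)\,dt_j .
\]
Insert this series in both arguments of $\langle F_\omega(s)\,\cdot\,,\cdot\,\rangle$. The term of orders $(N,N')$ is an integral of
\[
\langle Q_0G_1Q_1\cdots G_mQ_m\psi_0,\psi_0\rangle,\qquad m=N+N'+1,
\]
against a measure of total variation at most $1/(N!\,N'!)$. Each $Q_j$ is some $S_I$ or $S_I^*$. One of the $G_j$ is $F_\omega(s)$, and the others have the form $B_\omega(t)$. Put $A_m=M^2\|F\|_*\|B\|_*^{m-1}$, write $Q_j=\Id+D_j$, and expand the product.

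The terms with no factor $D_j$ add up to $f_F(s;u)$.

A term with exactly one factor $D_j$ is a linear combination of functions $e^{-i\omega\eta}(D_j)_{kl}$. The coefficients do not depend on $\omega$, and their moduli add up to at most $A_m$. By \eqref{eq:weak}, replacing $D_j$ by the corresponding $L_I$ or $L_I^*$ changes its expectation by at most $KA_m\|v\|_2^2$.

We group the remaining terms according to their first and last factors $D_i$ and $D_j$, with $i<j$. The sum of a group is
\[
\langle G_{i+1}Q_{i+1}\cdots Q_{j-1}G_j\,D_j\xi,\ D_i^*\xi'\rangle,\qquad\xi=G_{j+1}\cdots G_m\psi_0,\quad\xi'=G_i\cdots G_1\psi_0 .
\]
The middle factors are bounded in operator norm, because the $Q$'s are unitary. The coordinates of $\xi$ and $\xi'$ are dominated by sequences independent of $\omega$, obtained by replacing all entries by their moduli. By Minkowski's inequality, Lemma \ref{lem:plancherel} and the boundedness of $g$, the expectation of the group is at most $KA_m\|v\|_2^2$ in modulus.

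There are at most $(m+1)^2$ errors of these two kinds, and $\sum_{N,N'}(m+1)^2A_m/(N!\,N'!)\le K\|F\|_*$. Hence $f_F(s;u+v)-f_F(s;u)$ differs from a linear functional of $v$ by at most $K\|F\|_*\|v\|_2^2$. This estimate forces that functional to be the derivative.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th:integral}}]
Let $u^T$ be given by Lemma \ref{lem:fixed}. Let $u=u^T+v$ have output $y$, and let $\mathcal R_F(s)$ be the remainder in Proposition \ref{prop:second} at $u^T$. The terms linear in $v$ cancel by \eqref{eq:EL}, so
\[
J^T(u)-J^T(u^T)=\frac\kappa2\|v\|_2^2+\frac12\|y-y^T\|_2^2+\int_0^Ty^T(s)\mathcal R_C(s)\,ds+\mathcal R_\Phi(T).
\]
Since $\|y^T\|_1\le K$, the last two terms are at most $K\|v\|_2^2$ in modulus. This gives \eqref{eq:growth}, and hence uniqueness, once $\kappa_0$ is large enough. The $L^1$ bound is part of Lemma \ref{lem:fixed}.
\end{proof}

\section{Echo expansion}\label{sec:4}

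For $V\in L^1(\LL)$, let $\iota_TV$ be the restriction to $(0,T)$ of $\sum_{r\in\cE}V_r(\cdot-rT)$. The operator $\iota_T:L^1(\LL)\to L^1(0,T)$ has norm at most one.

\begin{lemma}\label{lem:consistency}
For every $V\in L^1(\LL)$, both $\cY^T(\iota_TV)-\iota_T\cY^\infty(V)$ and $\cG^T(\iota_TV)-\iota_T\cG^\infty(V)$ tend to zero in $L^1(0,T)$ as $T\to\infty$.
\end{lemma}

\begin{proof}
The bounds \eqref{eq:majorant} are summable and independent of $T$, so it suffices to treat each term of the series. In the second term of $\cG^T$ we regard the output as one more argument, and we apply the statement for $\cY^T$ to it first. Each term is then a constant multiple of a multilinear operator
\[
\mathcal M^T(\phi_1,\dots,\phi_m)(t)=\int\Theta\;h\Big(c_0T+ct+\sum_{j=1}^mc_jt_j\Big)\prod_{j=1}^m\phi_j(t_j)\,dt_j .
\]
Here $\Theta$ is the indicator of a prescribed ordering of $t,t_1,\dots,t_m$ inside $[0,T]$. The numbers $c_j$ are differences of eigenvalues, and $c=\lambda_k-\lambda_l$ with $B_{kl}\ne0$ or $C_{kl}\ne0$.

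The $L^1$ norms of $\mathcal M^T$ and of its counterpart $\mathcal M^\infty$ are at most $\|h\|_1/\gamma$. By multilinearity and density, we may assume that $\phi_j=\iota_TV^j$, where $V^j$ is supported on a single fiber $r_j$. Put
\[
r=-\Big(c_0+\sum_jc_jr_j\Big)\Big/c\ \in R,\qquad t_j=r_jT+\sigma_j,\qquad t=rT+\sigma .
\]
The argument of $h$ becomes $c\sigma+\sum_jc_j\sigma_j$, which does not depend on $T$. For fixed $\sigma$ and $\sigma_j$, the indicator $\Theta$ is eventually equal to the indicator of the same ordering in $\LL$. The latter is zero if $r\notin[0,1]$. The integrand is dominated by the function $|h(c\sigma+\sum c_j\sigma_j)|\prod|V^j_{r_j}(\sigma_j)|$, which is integrable in all its variables.

Thus $\mathcal M^T(\phi_1,\dots,\phi_m)(rT+\cdot)$ converges in $L^1(\R)$ to the restriction of $\mathcal M^\infty(V^1,\dots,V^m)$ to the fiber $r$. Since $\mathcal M^\infty(V^1,\dots,V^m)$ vanishes on all other fibers, the lemma follows.
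\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th:echo}}]
Let $U$ solve \eqref{eq:ELinf}. By Lemmas \ref{lem:fixed} and \ref{lem:consistency},
\[
\|u^T-\iota_TU\|_1=\kappa^{-1}\|\cG^T(u^T)-\cG^T(\iota_TU)\|_1+o(1)\le\tfrac12\|u^T-\iota_TU\|_1+o(1).
\]
Hence $\|u^T-\iota_TU\|_1\to0$. The same two lemmas give $\|y^T-\iota_TY\|_1\to0$, which proves \eqref{eq:expansion}.

Fix $r\in[0,1]$ and $L>0$. By dominated convergence over $r'\in\cE$, the profiles with $r'\neq r$ have total mass $o(1)$ on $[rT-L,rT+L]$. So $u^T(rT+\cdot)\to U_r$ and $y^T(rT+\cdot)\to Y_r$ in $L^1_{\rm loc}(\R_r)$. The equicontinuity in Lemma \ref{lem:fixed} makes the convergence locally uniform.
\end{proof}

\section{Three-arc and exponential turnpike properties}\label{sec:5}

\begin{proof}[{\bf Proof of Theorem \ref{Th:dichotomy}(a)}]
Suppose that $V$ is supported on the fibers $0$ and $1$, and let $0<r<1$. In a term of $\cY^\infty(V)$ evaluated on the fiber $r$, all the times $t_j$ lie on the fiber $0$. The first component of $\eta_\alpha$ is then $\nu_Nr\ne0$, so the term vanishes.

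In a term of $\cG^\infty(V)$ with $t_j$ on the fiber $r$, the earlier times lie on the fiber $0$, while the later times and $s$ lie on the fiber $1$. The first component of $\eta_\alpha$ is $\nu_{j-1}r+\nu_j(1-r)$. Since $B$ is tridiagonal, one step cannot carry one index strictly past the other, so $\nu_{j-1}\nu_j\ge0$. As $\nu_{j-1}\ne\nu_j$, this component is not zero, and the term vanishes.

Hence all Picard iterates starting from $0$ are supported on the fibers $0$ and $1$, and so are $U$ and $Y$. By \eqref{eq:expansion},
\[
\sup_{T\ge2L}\int_L^{T-L}(|u^T|+|y^T|)\,dt\to0\qquad\text{as }L\to\infty.
\]
By equicontinuity, $e(L)=\sup\{|u^T(t)|+|y^T(t)|:\ T>0,\ \min(t,T-t)\ge L\}$ also tends to zero. This proves \eqref{eq:threearc}.

Under the additional hypotheses we may take $\gamma$ to be the common spacing. Then $\eta_\alpha/\gamma$ is, modulo $T\Z$, a sum of the time variables with coefficients $\pm1$. Let $\mathsf d(t)=\dist(t,T\Z)$. The value of $\mathsf d$ at the free variable is at most $|\eta_\alpha|/\gamma$ plus the sum of its values at the other variables. Choose $\delta>0$ with $e^{\delta|\eta|/\gamma}h(\eta)\in L^1\cap L^\infty$. The bounds \eqref{eq:majorant} then hold, with a larger $H$, for the norms with weight $e^{\delta\mathsf d(t)}$. For large $\kappa$, equation \eqref{eq:EL} has a solution in the weighted unit ball, and this solution is $u^T$ by uniqueness. The weighted $L^\infty$ bounds give $|u^T|+|y^T|\le Ke^{-\delta\mathsf d}$.
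\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th:dichotomy}(b)}]
Take the complex data $\psi=\eps e_a$, $\chi=\eps e_b$, $\Phi=\eps e_be_c^*$. The second term of $\cG^\infty$ is $O(\eps^4)$ and $U=O(\eps^3)$. Hence $\kappa U=-f'_\Phi(\cdot\,,\mathbf 1;0)+O(\eps^4)$ uniformly on $\LL$. The only path that contributes to $f'_\Phi(\cdot\,,\mathbf 1;0)$ is $(a,b)\to(c,b)$, and its weight is $-iB_{ca}\eps^3$. At the time $(\theta,0)$ its phase is zero, because
\begin{equation}\label{eq:theta}
(\lambda_a-\lambda_b)\theta+(\lambda_c-\lambda_b)(1-\theta)=0.
\end{equation}
Thus $\kappa U_\theta(0)=iB_{ca}\eps^3+O(\eps^4)$, which is nonzero for small $\eps\ne0$. Apply Lemma \ref{lem:generic} and Theorem \ref{Th:echo}.
\end{proof}

For part (c) we must rule out cancellations among the infinitely many paths that reach a given fiber. We do so by choosing complex data for which they all contribute with the same sign.

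\begin{proof}[{\bf Proof of Theorem \ref{Th:dichotomy}(c)}]
By Theorem \ref{Th:echo}, the limit of $u^T(rT)$ is zero for $r\notin R$. By Lemma \ref{lem:generic} and Baire's theorem, it suffices to find, for each $r\in R\cap(0,1)$, data in $\cD_\C$ with $U_r(0)\ne0$.

\emph{Step 1: reduction to a positive equation.} Choose signs $\varsigma_k=\pm1$ that are opposite at the two ends of every edge. Put $\psi_k^\circ=2^{-k}$, $\chi_k^\circ=\varsigma_k2^{-k}$ and $\Phi_{kl}^\circ=\varsigma_k2^{-k-l}$. Let $\cG_1$ and $\cG_2$ be the two terms of $\cG^\infty$ in \eqref{eq:maps} for these data. For the data $(\zeta\psi^\circ,\zeta\chi^\circ,\zeta'\Phi^\circ)$, equation \eqref{eq:ELinf} reads
\[
\kappa U=-p\,\cG_1(U)-q\,\cG_2(U),\qquad p=\zeta^2\zeta',\quad q=\zeta^4 .
\]
The solution of this equation is holomorphic in $(p,q)$ near $(0,0)$, and the pairs $(\zeta^2\zeta',\zeta^4)$ fill open sets arbitrarily close to that point. So it is enough to show that $U_r(0)\ne0$ when $q=0$ and $p>0$ is small.

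Each step of a path satisfies $m_j=-i\varsigma_{b_{j-1}}\varsigma_{b_j}|m_j|$. Hence $w_{\Phi^\circ}(\alpha)=(-i)^N|w_{\Phi^\circ}(\alpha)|\ne0$ for every path. A path of length $N$ contributes to $\cG_1(U)$ with $N-1$ factors $U$. Setting $U=iW$, we obtain
\[
\kappa W=p\,\cG^+(W),
\]
where $\cG^+$ is the series $\cG_1$ with each weight replaced by its modulus. Since $h>0$, the Picard iterates are nonnegative. Thus $W\ge0$, and $\kappa W/p$ dominates each term of $\cG^+(W)$. Let
\[
\cS=\{0,1\}\cup\{r\in\cE\cap(0,1):\ W_r>0\text{ on }\R\}.
\]
We will show that $\cS=\cE$.

\emph{Step 2: a closure rule.} Let $\nu$ be a step function on $(0,1)$ with $\int_0^1\nu=0$, whose values are differences of eigenvalues. Suppose that all its jumps lie in $\cS$, except possibly one at a point $r$. Suppose also that the two values next to $r$ are $\lambda_a-\lambda_b$ and $\lambda_c-\lambda_b$ for some indices with $B_{ac}\ne0$. We claim that $r\in\cS$.

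Solving $\int\nu=0$ for $r$ shows that $r\in R$. On each interval where $\nu$ is constant, choose a pair of indices whose frequency is the value of $\nu$. On the two intervals next to $r$, choose $(a,b)$ and $(c,b)$. At every other jump $r'$, join the two adjacent pairs by a path, which is possible because the graph is connected. Place the times of its steps, in increasing order, on the fiber $r'$. This produces a term of $\cG^+(W)$ with free variable on the fiber $r$. The first component of its phase is $\int\nu=0$. Since $h>0$ and $W_{r'}>0$, the term is positive on the whole fiber, which proves the claim.

\emph{Step 3: $\cS$ is dense.} Choose $a<b<c$ with $B_{ac}\ne0$. If $r_1<r_2$ lie in $\cS$, then so does $r=r_1+\theta(r_2-r_1)$. To see this, take $\nu=\lambda_a-\lambda_b$ on $(r_1,r)$, $\nu=\lambda_c-\lambda_b$ on $(r,r_2)$ and $\nu=0$ elsewhere, and use \eqref{eq:theta}. Since $\theta\in(0,1)$ is fixed, the closure of $\cS$ has no gap.

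\emph{Step 4: transferring lengths.} Call $\xi=\nu_0/\beta$ a \emph{generator} if $\nu_0>0$ is a difference of eigenvalues and $\beta=\lambda_k-\lambda_l>0$ with $B_{kl}\ne0$. The number $1$ is a generator, and by the hypothesis on $C$ the generators generate $R$. Call $\ell$ a \emph{length} if $\ell=r_2-r_1$ with $r_1<r_2$ in $\cS$.

Let $x\in\cS$, and suppose that the closed interval between $x$ and $x\pm\xi\ell$ lies in $[0,1]$ and misses $[r_1,r_2]$. Then $x\pm\xi\ell\in\cS$. This is trivial if that point is $0$ or $1$. Otherwise apply Step 2 with $\nu=\nu_0$ on $(r_1,r_2)$, $\nu=-\beta$ on that interval, and $\nu=0$ elsewhere.

An interval shorter than $1/3$ cannot meet both $[0,1/3]$ and $[2/3,1]$. Taking $x=0$ or $x=1$, we obtain:
\begin{itemize}
\item[(i)] if $\ell$ is a length, $\xi$ is a generator and $\ell,\xi\ell<1/3$, then $\xi\ell$ is a length.
\end{itemize}
Applying the same argument twice with $\xi=1$ shows that both $\ell$ and $1-\ell$ lie in $\cS$. Using whichever of $[0,\ell]$ and $[1-\ell,1]$ is available as $[r_1,r_2]$, we obtain:
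\begin{itemize}
\item[(ii)] if $\ell<1/3$ is a length, $x\in\cS$ and $x\pm\ell\in[0,1]$, then $x\pm\ell\in\cS$.
\end{itemize}

\emph{Step 5: conclusion.} Any $r\in\cE$ is a finite sum of terms $\pm\xi_1\cdots\xi_m$, where the $\xi_j$ are generators. By Step 3 we can write $1=\sum_i\ell_i$ with lengths $\ell_i$ so small that all the numbers $\xi_1\cdots\xi_j\ell_i$, $0\le j\le m$, arising from these terms are less than $1/3$. By (i) they are lengths. So $r=\sum_ir\ell_i$ is a signed sum of lengths less than $1/3$.

Order this sum as follows. While terms of both signs remain, add a positive one if the partial sum is at most $1/2$, and a negative one otherwise. After that, the partial sums move monotonically to $r$. All partial sums lie in $[0,1]$, so (ii) gives $r\in\cS$. Thus $\cS=\cE$, and $\cE$ is dense by Step 3.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th:anykappa}}]
A critical point satisfies $\kappa u(t)=i\,\E\tr\big(P(t)[B,\rho(t)]\big)$, where the adjoint state solves $P_t=-i[\omega\Lambda+uB,P]-yC$ with $P(T)=\Phi$. Put $\tilde\rho(t)=e^{i\omega\Lambda t}\rho(t)e^{-i\omega\Lambda t}$ and $\tilde P(t)=e^{i\omega\Lambda(t-T)}P(t)e^{-i\omega\Lambda(t-T)}$. Then
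\begin{equation}\label{eq:tilde}
\tilde\rho_t=-iu[B_\omega(t),\tilde\rho],\qquad\tilde P_t=-iu[B_\omega(t-T),\tilde P]-yC_\omega(t-T),
\end{equation}
and
\begin{equation}\label{eq:modes}
\kappa u(t)=i\sum_{\nu,\nu'}\E\Big[e^{-i\omega(\nu t+\nu'(t-T))}\tr\big(\tilde P^{[\nu']}(t)\,[B,\tilde\rho^{[\nu]}(t)]\big)\Big],
\end{equation}
where the sum is finite.

Suppose that a sequence of critical points $u^T$ satisfies the exponential estimate. Along a subsequence, $u^T$, $u^T(T+\cdot)$ and $y^T(T+\cdot)$ converge weakly-$*$ on bounded intervals, and the limits decay exponentially. Let $r=q/(p+q)$ and fix $\sigma\in\R$. The integral of $|u^T|+|y^T|$ over $[L,T-L]$ is $O(e^{-\delta L})$. So \eqref{eq:tilde} shows that
\[
\tilde\rho(rT+\sigma)\to\rho_\infty(\omega),\qquad\tilde P(rT+\sigma)\to P_\infty(\omega),
\]
pointwise and boundedly for $\omega\in\R$. Here $\rho_\infty$ and $P_\infty$ are the values at $+\infty$ and $-\infty$, respectively, of the solutions of \eqref{eq:tilde} on a half-line with the limiting coefficients.

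Because those coefficients decay exponentially, $\rho_\infty$ and $P_\infty$ are holomorphic in a strip around $\R$. Since $B$ and $C$ have zero diagonal, the Riemann--Lebesgue lemma applies to every nonconstant term of their Dyson series. Hence $\rho_\infty\to\rho_0$ and $P_\infty\to\Phi$ as $\omega\to+\infty$.

Now let $T\to\infty$ in \eqref{eq:modes} at $t=rT+\sigma$. The left-hand side tends to zero. By the Riemann--Lebesgue lemma, only the pairs with $\nu r=\nu'(1-r)$ remain on the right. These are the pairs $(\nu,\nu')=-\zeta(p,q)$ with $\zeta\in\R$. Put
\[
F_\zeta(\omega)=\tr\big(P_\infty^{[-\zeta q]}\,[B,\rho_\infty^{[-\zeta p]}]\big).
\]
We have $F_0=0$, and only finitely many $F_\zeta$ are nonzero. We conclude that $\sum_\zeta\E[F_\zeta(\omega)e^{i\omega\zeta(p+q)\sigma}]=0$ for all $\sigma$. By Fourier inversion,
\begin{equation}\label{eq:dilations}
\sum_{\zeta\ne0}|\zeta|^{-1}(gF_\zeta)(\xi/\zeta)=0\qquad\text{for all }\xi\in\R .
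\end{equation}

By \eqref{eq:nondeg}, $F_1$ has a nonzero limit at $+\infty$. Let $\zeta_0$ be the smallest positive $\zeta$ with $F_\zeta\not\equiv0$, and let $\omega_0>0$ be the smallest point of the support of $g$. For $\xi$ slightly larger than $\zeta_0\omega_0$, all terms of \eqref{eq:dilations} with $\zeta\ne\zeta_0$ vanish. Hence $gF_{\zeta_0}=0$ on an interval $(\omega_0,\omega_0+\eps)$. Since $g>0$ on a nonempty open subset of this interval, the analytic function $F_{\zeta_0}$ vanishes identically. This is a contradiction.

Finally, let $B_{ac}\ne0$ with $a<b<c$, and take $p=\lambda_b-\lambda_a$ and $q=\lambda_c-\lambda_b$. The trace in \eqref{eq:nondeg} is a polynomial in the real coordinates of the data. It equals $B_{ca}\ne0$ for $\psi_0=e_a+e_b$ and $\Phi=e_be_c^*+e_ce_b^*$. It is therefore nonzero on an open and dense set.
\end{proof}

\section{Examples}\label{sec:6}

\begin{proof}[{\bf Proof of Corollary \ref{cor:box}}]
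Here $\lambda_k=k^2$ and $e_k=\sqrt{2/\pi}\,\sin kx$. A direct computation gives
\[
B_{kl}=C_{kl}=\frac2\pi\Big(\frac1{(k-l)^2}-\frac1{(k+l)^2}\Big)\quad\text{if }k-l\text{ is odd},\qquad B_{kl}=C_{kl}=0\quad\text{otherwise}.
\]
So Assumption \ref{A2} holds, the entries are nonnegative, the graph is connected and bipartite, and $B_{14}\neq0$. Up to scaling, the three laws have $h(\eta)=e^{-\eta^2/2}$, $(1+\eta^2)^{-1}$ and $e^{-|\eta|}$. These functions are positive and integrable.

The positive denominators $k^2-l^2$ with $k-l$ odd are exactly the odd integers greater than $1$. The numerators are integers, and they include $8=3^2-1^2$ and $7=4^2-3^2$. Hence $R$ is the ring of rational numbers with odd denominator, and Theorem \ref{Th:dichotomy}(c) applies.
\end{proof}

A dense set of echoes in the box does not require these particular laws. Let $\omega$ satisfy only Assumption \ref{A1}; for instance, it may be an inverse mass with a smooth density supported in $[1,2]$. By Theorem \ref{Th:dichotomy}(b) and Baire's theorem, generic data have an echo at every point $(c^2-b^2)/(c^2-1)$ with $c$ even and $1<b<c$. These points are dense in $[0,1]$.

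In the next three examples we again take $\kappa\ge\kappa_0$.

\emph{A rigid rotor.} Let $\Lambda=-\Delta_{\mathbb S^2}$ act on zonal functions, and let $B=C$ be multiplication by the cosine of the polar angle. In the Legendre basis these matrices are bounded and tridiagonal, with zero diagonal. The three-arc turnpike property therefore holds for all data in $\cD$. The rotor and the box both have quadratically growing eigenvalues, and they differ in which levels the control couples.

\emph{Spins.} Let $\Lambda=J_z$, $B=J_x$ and $C=J_y$ be the angular momentum matrices of any nonzero spin, and let $\omega$ be Gaussian. Theorem \ref{Th:dichotomy}(a) gives the exponential turnpike property. For spin $1/2$ this is the Bloch equation with inhomogeneous broadening.

\emph{Three levels.} Let $\Lambda=\operatorname{diag}(1,2,3)$ and $C=B$, with $B_{12},B_{13}>0$ and $B_{23}=0$. Then $R=\Z[1/2]$. For centered Gaussian $\omega$ and generic data, the echoes lie exactly at the dyadic rationals of $(0,1)$.

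\section{Open problems and further commentaries}\label{sec:7}

$\bullet$ \emph{Small control weights.} Theorems \ref{Th:integral}--\ref{Th:dichotomy} require $\kappa\ge\kappa_0$. For smaller $\kappa$, our only result is Theorem \ref{Th:anykappa}, which excludes the exponential turnpike but does not describe the minimizers. It would be interesting to know whether they still split into pulses at times determined by $R$, and whether echoes then appear for tridiagonal $B$.

\medbreak
$\bullet$ \emph{Targets and diagonal terms.} We treated the target zero, which is the limit of the free output. The zero diagonal of $B$ is essential for our argument. Without it, a constant control of size $1/T$ can change the relative phases by order one at a cost that tends to zero. A nonzero steady control would in general have the same effect. We expect the limit problem then to include an optimization over the phases accumulated between echoes.

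\medbreak
$\bullet$ \emph{General dependence on the parameter.} In \eqref{eq:state} all frequencies are proportional to $\omega$, so all realizations refocus at the same time. For eigenvalues $\lambda_k(\omega)$, a formal stationary phase computation replaces $\theta$ by $(\lambda_c'-\lambda_b')/(\lambda_c'-\lambda_a')$, which varies with $\omega$. This suggests echoes of height $T^{-1/2}$ spread over a positive fraction of the horizon. Such controls are unbounded in $L^1$, and Lemma \ref{lem:fixed} does not cover them.

\medbreak
$\bullet$ \emph{The exact set of echoes.} Positivity of $h$ and of $B$ is used only to exclude cancellations in Theorem \ref{Th:dichotomy}(c). We do not know whether its conclusion holds for every non-tridiagonal $B$ with connected graph, or how the set of echoes depends on the support of the law of $\omega$.

\end{document}
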